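\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\Alt}{\mathcal{A}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\He}{\mathrm{H}}

\title{The exact detection boundary for testing Zipf's law with unobserved ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goodness-of-fit tests for the Zeta distribution usually treat the rank of each observation as known. In rank--frequency data it is not. We determine how well the Zeta law can be tested when both the ranks and the exponent $s$ are unknown. For $1<s<2$ the minimax risk drops from one to zero at the Kolmogorov distance
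\[
\frac{\Gamma(2-1/s)^2}{(s-1)\,\zeta(s)^{1/s}}\left(\frac{4s}{n\log n}\right)^{1-1/s},
\]
whereas for $s\ge2$ the critical distance is of order $n^{-1/2}$. We also find the exact asymptotic size of the smallest finite vocabulary that can imitate a Zeta law, and we prove sharp thresholds in Hellinger distance for all $s>1$ and in total variation for $s<2$. One test, built on a weighted $L^2$-type statistic, attains all these sharp thresholds without knowledge of $s$. The proofs rest on a description of all limiting tails that no test can tell from a Zeta tail.
\end{abstract}

\noindent{\em MSC 2020 subject classifications.} Primary 62G10; Secondary 62C20, 41A55.\\
{\em Key words and phrases.} Goodness-of-fit; Zeta distribution; frequency spectrum; minimax testing; Bessel quadrature.

\section{Introduction}\label{sec:intro}

This paper determines which departures from Zipf's law can be detected in a sample. The law states that the $k$-th most probable word of a language has the Zeta probability
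\[
p_s(k)=\frac{k^{-s}}{\zeta(s)},\qquad k\in\N,\ s>1 .
\]
A text, however, shows words and not their ranks. Only about the first $n^{1/(s+2)}$ ranks are recovered correctly from $n$ observations (Dyer and Owen, 2012). Treating empirical ranks as true ones biases the estimated exponent and can lead to the rejection of an exact Zeta law (Corral et al., 2020; Pilgrim and Hills, 2021). The ranking is thus an infinite-dimensional nuisance parameter.

Formally, let $X_1,\ldots,X_n$ be independent with law $P$ on a countably infinite set of labels, which we identify with $\N$. Let $p(1)\ge p(2)\ge\cdots$ be the masses of $P$ in decreasing order, and let $\ZZ$ be the set of all $P$ with $p=p_s$ for some $s>1$. We test
\begin{equation}\label{eq:H0}
H_0:\ P\in\ZZ
\end{equation}
against general alternatives. Departures are measured by the Kolmogorov, total variation and squared Hellinger distances
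\begin{gather*}
d_\KS(P,s)=\sup_k\Big|\sum_{j\le k}\big(p(j)-p_s(j)\big)\Big|,\qquad
d_\TV(P,s)=\sum_k\big(p_s(k)-p(k)\big)_+,\\
d_\He(P,s)=\sum_k\Big(\sqrt{p(k)}-\sqrt{p_s(k)}\Big)^2,
\end{gather*}
and $d(P,\ZZ)=\inf_{s>1}d(P,s)$. The difficulty of the problem depends on the exponent, so we attach to each non-degenerate $P$ the number $s_P>1$ defined by $\zeta(s_P)=1/p(1)$. The risk of a test $\varphi$ against a set $\Alt_n$ of alternatives is
\[
\sup_{P\in\ZZ}\E_P\varphi+\sup_{P\in\Alt_n}\E_P(1-\varphi).
\]
We say that a sequence of tests \emph{detects} $\Alt_n$ if its risk tends to $0$. We call $\Alt_n$ \emph{undetectable} if the infimum of the risk over all tests tends to $1$.

For observed ranks, tests designed for the Zeta family are due to Meintanis (2009), Ebner and Hlubinka (2025) and Bhati et al.\ (2026). The second of these papers is our starting point. It names word counts as an application, its simulations show that alternatives in the far tail are hard to detect, and it raises the question of better weightings. For observed ranks and a simple hypothesis, minimax rates follow from Valiant and Valiant (2017) and Balakrishnan and Wasserman (2019). For unobserved ranks, Chebunin and Kovalevskii (2017) and Chakrabarty et al.\ (2019) construct tests within the urn scheme of Karlin (1967). We know of no earlier result that gives even the optimal separation rate for \eqref{eq:H0}.

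It is known that a sample carries information on unlabelled masses down to the order $1/(n\log n)$; see Valiant and Valiant (2011, 2016), Orlitsky et al.\ (2016), Han et al.\ (2018) and Wu and Yang (2019). Those bounds are worst-case over large classes of laws and do not locate a detection boundary around a power law. We borrow several ideas from this literature. Valiant and Valiant (2011) obtain lower bounds by placing masses at zeros of Laguerre polynomials and applying a central limit theorem in total variation, and our lower bound follows that plan. Laguerre and Bessel functions also appear in the bias analysis of Orlitsky et al.\ (2016). Bounding the number of unseen species through a moment problem goes back to Harris (1959) and Efron and Thisted (1976).

Our main result, Theorem \ref{thm:KS}, says that for $1<s<2$ the detection boundary in Kolmogorov distance is
\begin{equation}\label{eq:rho}
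\rho_n(s)=\frac{\Gamma(2-1/s)^2}{(s-1)\,\zeta(s)^{1/s}}\left(\frac{4s}{n\log n}\right)^{1-1/s}.
\end{equation}
That is, the alternatives at distance at least $c\rho_n$ are detected if $c>1$ and undetectable if $c<1$. For $s\ge2$ the rate is $n^{-1/2}$ (Theorem \ref{thm:param}). With observed ranks, the empirical distribution function achieves $n^{-1/2}$ for every $s$. So ignorance of the ranks costs a power of $n$ exactly when $s<2$. Theorem \ref{thm:voc} shows that, for every $s>1$, the smallest vocabulary that can imitate the Zeta law has asymptotically
\begin{equation}\label{eq:W}
W_n(s)=\Gamma(1-1/s)^2\left(\frac{n\log n}{4s\,\zeta(s)}\right)^{1/s}
\end{equation}
words. Theorem \ref{thm:opt} gives sharp thresholds for $d_\TV$ and $d_\He$, with constants defined by an extremal problem.

The test rests on a characterization that does not involve the labels. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2((0,\infty),e^{-\xi}\mathrm{d}\xi)$, in which the Laguerre polynomials $L_0=1,L_1,\ldots$ are orthonormal. Write $\pi_j(\lambda)=e^{-\lambda}\lambda^j/j!$, and let $J_\gamma$ be the Bessel function of the first kind. Their generating function (Szeg\H{o}, 1975, Section 5.1) is
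\begin{equation}\label{eq:gen}
\sum_{j\ge0}\pi_j(\lambda)L_j(\xi)=J_0\big(2\sqrt{\lambda\xi}\big).
\end{equation}

\begin{theorem}\label{thm:char}
Let $m>0$, let $N_i$, $i\in\N$, be independent Poisson variables with means $mP\{i\}$, and put
\[
\widehat\Psi(\xi)=\sum_i\big(1-L_{N_i}(\xi)\big),\qquad
\Psi_P(\xi)=\sum_k\Big(1-J_0\big(2\sqrt{mp(k)\xi}\big)\Big),\qquad
R_P=\sum_k\big(1-e^{-mp(k)}\big).
\]
Write $\Psi_s$ and $R_s$ when $p=p_s$. Then $\E\widehat\Psi=\Psi_P$, $R_P=\langle\Psi_P,1\rangle$ and $\E\|\widehat\Psi-\Psi_P\|^2\le2R_P$. Moreover, $\Psi_P=\Psi_s$ if and only if $p=p_s$.
\end{theorem}

\begin{proof}
The two identities follow from \eqref{eq:gen}. The summands of $\widehat\Psi$ are independent and $\|1-L_{N_i}\|^2=2\cdot\one\{N_i\ge1\}$, which gives the variance bound. The Taylor coefficients of the entire function $\Psi_P$ are nonzero multiples of the power sums $\sum_kp(k)^j$, $j\ge1$, and these determine $p$.
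\end{proof}

From now on $m=n-n^{2/3}$. Draw an independent Poisson variable $\mathcal N$ with mean $m$, and let $N_i$ count the label $i$ among the first $\mathcal N$ observations. If $\mathcal N>n$ we reject. This event has probability $o(1)$, whatever $P$, and is ignored below. With $N_{(1)}\ge N_{(2)}\ge\cdots$ the ordered counts, define
\[
T_n(s)=\int_0^\infty\big(\widehat\Psi(\xi)-\Psi_s(\xi)\big)^2e^{-\xi}\dd\xi,\qquad
H_n(s)=\sup_k\Big|\sqrt{N_{(k)}}-\sqrt{mp_s(k)}\Big| .
\]
The test $\varphi_n$ accepts $H_0$ if and only if
\begin{equation}\label{eq:test}
T_n(s)\le R_s\log n\quad\text{and}\quad H_n(s)\le\log n\qquad\text{for some }s>1 .
\end{equation}
The \emph{frequency spectrum} of a sample is the sequence $(M_j)_{j\ge1}$, where $M_j$ is the number of labels seen exactly $j$ times. With the convention $M_0=-\sum_{j\ge1}M_j$, Parseval's identity gives a formula without integrals:
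\[
T_n(s)=\sum_{j\ge0}\big(M_j-\E_{p_s}M_j\big)^2 .
\]

In Section \ref{sec:asy} we identify the tails that pass this test and show that each of them can be hidden from all tests. Section \ref{sec:exp} solves the resulting extremal problems for the vocabulary size and the Kolmogorov distance. Section \ref{sec:out} lists what remains open.

\section{Asymptotics}\label{sec:asy}

Throughout, $S$ is a nonempty compact subset of $(1,\infty)$, and
\[
\alpha=\frac1s,\qquad\beta=1-\alpha,\qquad
V_n(s)=\Big(\frac{\alpha n\log n}{\zeta(s)}\Big)^{\alpha},\qquad
r_n(s)=\frac{V_n(s)}{\alpha n\log n}.
\]
In proofs, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $n$ and are uniform for exponents in a compact set.

\subsection{Behaviour under the null hypothesis}

\begin{lemma}\label{lem:null}
We have $\sup_{P\in\ZZ}\E_P\varphi_n\to0$. Conversely, suppose that $s_{P_n}\in S$ and that the probability of acceptance under $P_n$ is bounded away from $0$. Then for large $n$ there are $s_n=s_{P_n}+O(n^{-1/2}\log n)$ such that $P_n$ and its ranked masses $p$ satisfy
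\begin{equation}\label{eq:comp}
\|\Psi_{P_n}-\Psi_{s_n}\|^2\le Cn^{1/s_n}\log n,\qquad
\sup_k\Big|\sqrt{mp(k)}-\sqrt{mp_{s_n}(k)}\Big|\le2\log n .
\end{equation}
\end{lemma}

\begin{proof}
Let $N$ be Poisson with mean $\lambda$, and let $t\ge3$. Chernoff's bound gives $\PP(|\sqrt N-\sqrt\lambda|>t)\le2e^{-t^2}$. For $\lambda<1$ this probability is also at most $\E N\one\{N>t^2\}=\lambda\PP(N>t^2-1)$. Hence it is at most $2\lambda e^{-(t-2)^2}$ for every $\lambda$. Sum over the labels, and apply Markov's inequality with Theorem \ref{thm:char}. With probability tending to one, uniformly in $P$,
\begin{equation}\label{eq:good}
\sup_i\Big|\sqrt{N_i}-\sqrt{mP\{i\}}\Big|\le\log n,\qquad\|\widehat\Psi-\Psi_P\|^2\le R_P\log n .
\end{equation}
Sorting does not increase the supremum distance, so the first claim follows.

For the converse, take an outcome on which both \eqref{eq:test} and \eqref{eq:good} hold, and let $s_n$ be the exponent in \eqref{eq:test}. The triangle inequality gives the second bound in \eqref{eq:comp}, and its case $k=1$ gives $s_n-s_{P_n}=O(n^{-1/2}\log n)$. Also
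\[
|R_{P_n}-R_{s_n}|\le\|\Psi_{P_n}-\Psi_{s_n}\|\le\big(\sqrt{R_{P_n}}+\sqrt{R_{s_n}}\big)\sqrt{\log n},
\]
so $\sqrt{R_{P_n}}\le\sqrt{R_{s_n}}+\sqrt{\log n}$. Comparison with an integral shows that $R_s\le\Gamma(\beta)n^\alpha$. This gives the first bound.
\end{proof}

\subsection{Limit tails of accepted alternatives}

A \emph{tail} is a measure $\nu\ge0$ on $[0,\infty)$ with $\int(1+x^2)^{-1}\dd\nu<\infty$. We always decompose it as
\[
\nu=a\delta_0+x^2\mu(\mathrm{d}x),\qquad\text{and put}\qquad q_\nu(v)=\inf\{y\ge0:\mu(y,\infty)\le v\},\quad v>0,
\]
where $\mu$ is a measure on $(0,\infty)$. We write $\nu_n\Rightarrow\nu$ for weak convergence of the finite measures $(1+x^2)^{-1}\nu_n$ to $(1+x^2)^{-1}\nu$.

Given $P$ and $s$, put $\ell=\alpha\log n$, $V=(m\ell/\zeta(s))^\alpha\sim V_n(s)$ and $x_k=\sqrt{m\ell p(k)}$. The \emph{tail of $P$ rescaled at $s$} has $a=0$ and $\mu=V^{-1}\sum_{k:x_k>0}\delta_{x_k}$, so that $q_\nu(v)=x_{\lfloor vV\rfloor+1}$. For $p=p_s$ we have $x_k^2=(V/k)^s$, and $\mu(y,\infty)$ is within $1/V$ of $y^{-2\alpha}$. The limiting Zeta tail is therefore given by
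\[
\mu_\alpha(\mathrm{d}x)=2\alpha x^{-1-2\alpha}\dd x,\qquad
\nu_\alpha(\mathrm{d}x)=2\alpha x^{2\beta-1}\dd x,\qquad q_\alpha(v)=v^{-s/2}.
\]
In a limit tail, the atom $a$ stands for mass spread over words much rarer than $1/(n\log n)$.

Let $\BB_\alpha$ be the set of even entire functions $F$ of exponential type at most $2$ that are real on $\R$ and satisfy $F(x)=O(|x|^{-\delta})$ there for some $\delta>2\beta$. The central object of the paper is
\[
\MM_\alpha=\Big\{\nu\ge0:\ F\in L^1(\nu)\text{ and }\int F\dd\nu=\int F\dd\nu_\alpha\text{ for all }F\in\BB_\alpha\Big\}.
\]
For a tail $\nu$ put $\psi_\nu(\xi)=\int x^{-2}\big(1-J_0(2x\sqrt\xi)\big)\dd\nu(x)$. Here and below, integrands are extended to $x=0$ by continuity. For $0<\xi\le1$ this integrand belongs to $\BB_\alpha$ and is comparable to $(1+x^2)^{-1}$. So every $\nu\in\MM_\alpha$ is a tail, and $\psi_\nu=\psi_{\nu_\alpha}$ on $[0,1]$.

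Let $G$ be even and entire of exponential type at most $2\sqrt u$, with $G(x)=O(x^{-4})$ on $\R$. By the Paley--Wiener and Plancherel theorems for the Hankel transform (see Gorbachev et al., 2019, Section 2),
\[
G(x)=\int_0^ug(\xi)J_0(2x\sqrt\xi)\dd\xi,\qquad\text{where}\quad\int_0^ug^2\dd\xi=\int_0^\infty2xG^2\dd x .
\]
By the Cauchy--Schwarz inequality, any two tails therefore satisfy
\begin{equation}\label{eq:PW}
\Big|\int\frac{G(0)-G(x)}{x^2}\dd(\nu-\nu')\Big|\le\Big(\int_0^\infty2xG^2\dd x\Big)^{1/2}\|\psi_\nu-\psi_{\nu'}\|_{L^2(0,u)} .
\end{equation}

\begin{lemma}\label{lem:count}
Let $\varepsilon\ge0$ be sufficiently small, and let $\nu,\nu'$ be tails with
\[
\nu'\{0\}=0,\qquad\sup_{y>0}|\mu'(y,\infty)-y^{-2\alpha}|\le\varepsilon,\qquad\|\psi_\nu-\psi_{\nu'}\|_{L^2(0,1/4)}\le\varepsilon .
\]
Then $\int(1+x^2)^{-1}\dd\nu\le C$, and
\begin{align}
|\mu(y,\infty)-y^{-2\alpha}|&\le Cy^{-1-2\alpha}&&\text{if }2\le y\le2\varepsilon^{-1/4},\label{eq:count}\\
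|q_\nu(v)-q_\alpha(v)|&\le C&&\text{if }q_\alpha(v)\le\varepsilon^{-1/4}.\label{eq:disp}
\end{align}
\end{lemma}

\begin{proof}
The function $x^{-2}\int_0^{1/4}(1-J_0(2x\sqrt\xi))\dd\xi$ is comparable to $(1+x^2)^{-1}$. Hence
\[
\int(1+x^2)^{-1}\dd\nu\le C\int_0^{1/4}\psi_\nu\le C\varepsilon+C\int\min(x^2,1)\dd\mu'\le C .
\]

Fix an even Schwartz probability density $\omega$ of exponential type at most $1$ with $\omega(0)>0$. Let $w=\omega*(1+|\cdot|)^{-4}$. Then $w$ is comparable to $(1+|x|)^{-4}$, and $|w'|+|w''|\le Cw$. For $y\ge2$ put
\[
G_\pm(x)=(\one_{[-y,y]}*\omega)(x)\pm C_0\big(w(x-y)+w(x+y)\big).
\]
For a large $C_0$, independent of $y$, we have $G_-\le\one_{[-y,y]}\le G_+$. Moreover $G_\pm(0)=1+O(y^{-4})$, $G_\pm'(0)=0$, and $G_\pm''=O(y^{-4})$ on $[0,1]$. Treating $x\le1$ and $x>1$ separately, we get
\[
G_+(0)-G_+(x)-Cy^{-4}\min(x^2,1)\le\one\{x>y\}\le G_-(0)-G_-(x)+Cy^{-4}\min(x^2,1).
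\]
Divide by $x^2$ and integrate against $\nu$. The terms with the minimum contribute $O(y^{-4})$. In the other terms, replacing $\nu$ by $\nu'$ costs $O(\varepsilon y)$ by \eqref{eq:PW}. Replacing $\nu'$ by $\nu_\alpha$ costs $O(\varepsilon)$ by partial integration, since the total variation of $G_\pm$ is bounded. Finally,
\[
\big|G_\pm(0)-G_\pm(x)-\one\{x>y\}\big|\le C\min(x^2,1)\big(y^{-4}+w(x-y)\big),
\]
and the $\mu_\alpha$-integral of the right-hand side is $O(y^{-1-2\alpha})$. Since $\varepsilon y\le16y^{-3}$ in the stated range, \eqref{eq:count} follows.

Let $C_1$ be a large constant. If $y=q_\alpha(v)\in[2C_1,\varepsilon^{-1/4}]$, then \eqref{eq:count} gives $\mu(y+C_1,\infty)<v<\mu(y-C_1,\infty)$, so $|q_\nu(v)-y|\le C_1$. For smaller $y$, \eqref{eq:disp} follows because $q_\nu$ is monotone.
\end{proof}

For $\nu\in\MM_\alpha$ define
\[
D_\KS(\nu)=\sup_{v>0}\Big|a+\int_v^\infty(q_\nu^2-q_\alpha^2)\Big|,\quad
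D_\TV(\nu)=\int_0^\infty(q_\alpha^2-q_\nu^2)_+,\quad
D_\He(\nu)=a+\int_0^\infty(q_\nu-q_\alpha)^2,
\]
and let $\kappa_\bullet(s)=\sup_{\nu\in\MM_\alpha}D_\bullet(\nu)$ for $\bullet\in\{\KS,\TV,\He\}$.

\begin{theorem}\label{thm:limit}
Let $P_n$ and $s_n\to s>1$ satisfy \eqref{eq:comp}, and let $\nu_n$ be the tail of $P_n$ rescaled at $s_n$. Every subsequence has a further subsequence along which $\nu_n\Rightarrow\nu$ for some $\nu\in\MM_\alpha$. Along any such subsequence,
\[
d_\bullet(P_n,\ZZ)/r_n(s_n)\longrightarrow D_\bullet(\nu)
\]
for $\bullet=\He$ and, if $s<2$, also for $\bullet=\KS$ and $\bullet=\TV$.
\end{theorem}

\begin{proof}
Let $\nu_n^0$ be the tail of $p_{s_n}$ rescaled at $s_n$. Since $\psi_{\nu_n}(\xi)=\Psi_{P_n}(\ell\xi)/V$, the first bound in \eqref{eq:comp} gives, for each $u<1$,
\begin{equation}\label{eq:band}
\|\psi_{\nu_n}-\psi_{\nu_n^0}\|_{L^2(0,u)}^2\le\frac{e^{u\ell}}{\ell V^2}\|\Psi_{P_n}-\Psi_{s_n}\|^2\le Cn^{-(1-u)/s_n}.
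\end{equation}
So Lemma \ref{lem:count} applies, with exponent $s_n$, $\nu'=\nu_n^0$ and $\varepsilon=n^{-c}$, both to $\nu_n$ and to $\nu_n^0$. It shows that the measures $(1+x^2)^{-1}\nu_n$ are bounded and tight. Pass to a subsequence with $\nu_n\Rightarrow\nu$. Then $\mu(y,\infty)\le Cy^{-2\alpha}$ for $y\ge2$, so $(1+x)^{-\delta}\in L^1(\nu)$ for all $\delta>2\beta$.

Let $F\in\BB_\alpha$ and $0<\eta<1/2$. The function $F_\eta(x)=F((1-\eta)x)\,\omega(\eta x)/\omega(0)$ decays rapidly and has type at most $2-\eta$. Apply \eqref{eq:PW} to $G=-x^2F_\eta$, and use \eqref{eq:band} and $\nu_n^0\Rightarrow\nu_\alpha$. This yields $\int F_\eta\dd\nu=\int F_\eta\dd\nu_\alpha$. Dominated convergence as $\eta\to0$ gives $\nu\in\MM_\alpha$.

Write $q_n$ and $q_n^0$ for the quantile functions of $\nu_n$ and $\nu_n^0$. After division by $V/(m\ell)\sim r_n(s_n)$, the distances $d_\KS$, $d_\TV$ and $d_\He$ from $P_n$ to $p_{s_n}$ equal
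\begin{equation}\label{eq:three}
\sup_{v>0}\Big|\int_v^\infty\big(q_n^2-(q_n^0)^2\big)\Big|,\qquad
\int_0^\infty\big((q_n^0)^2-q_n^2\big)_+,\qquad\int_0^\infty(q_n-q_n^0)^2 .
\end{equation}
Both laws have mass one, so $\int_v^\infty$ may be replaced by $\int_0^v$ in the first expression. By \eqref{eq:disp} and \eqref{eq:comp},
\begin{equation}\label{eq:dom}
|q_n-q_n^0|\le C\ \text{ on }[n^{-c},\infty),\qquad|q_n-q_n^0|\le C(\log n)^{3/2}\ \text{ on }(0,\infty),\qquad q_n^0(v)\le v^{-s_n/2}.
\end{equation}
Hence the contribution of $(0,v_0)$ to the third expression vanishes as $n\to\infty$ and then $v_0\to0$. The same holds for the first two if $s<2$.

Fix $v_0>0$. On $[v_0,\infty)$ the functions $q_n$ are uniformly bounded and converge almost everywhere to $q_\nu$. The functions $q_n^0$ converge there to $q_\alpha$ under a square integrable majorant. For every $y>0$,
\[
\int_0^\infty\min(q_n^2,y^2)=\int\min(1,y^2/x^2)\dd\nu_n\longrightarrow a+\int_0^\infty\min(q_\nu^2,y^2).
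\]
Taking $y$ large and subtracting the integral over $(0,v)$, we obtain $\int_v^\infty q_n^2\to a+\int_v^\infty q_\nu^2$, locally uniformly in $v>0$.

The second expression in \eqref{eq:three} now tends to $D_\TV(\nu)$ by dominated convergence. The third tends to $D_\He(\nu)$, as one sees by expanding the square and using that $q_n\to q_\nu$ weakly in $L^2(v_0,\infty)$. In the first, the supremum over $v\ge v_1$ is at most the larger of $\int_{v_1}^\infty q_n^2$ and $\int_{v_1}^\infty(q_n^0)^2$. This tends to $a\le D_\KS(\nu)$ as $n\to\infty$ and then $v_1\to\infty$. So the first expression tends to $D_\KS(\nu)$.

It remains to see that no other exponent fits better. If $d_\bullet(P_n,s_n')\le d_\bullet(P_n,s_n)$, the term $k=1$ shows that $s_n'-s_n=O(n^{-c})$. Then $V^{s_n'-s_n}\to1$. So the quantile function of $p_{s_n'}$, rescaled at $s_n$, also converges to $q_\alpha$ on each $[v_0,\infty)$ under a square integrable majorant. The preceding argument on $[v_0,\infty)$, followed by $v_0\to0$, gives $\liminf d_\bullet(P_n,s_n')/r_n(s_n)\ge D_\bullet(\nu)$.
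\end{proof}

\subsection{Undetectable alternatives}

The next result is the converse of Theorem \ref{thm:limit}: every member of $\MM_\alpha$ can be hidden.

\begin{theorem}\label{thm:hide}
Let $s>1$ and $\nu\in\MM_\alpha$. There are laws $P_n$ with $s_{P_n}=s$ and the following properties.
\begin{itemize}
\item[(a)] The tails of $P_n$ rescaled at $s$ converge to $\nu$.
\item[(b)] If $a=0$ and $\mu$ is finite, then $P_n$ has at most $(\mu(0,\infty)+o(1))V_n(s)$ atoms.
\item[(c)] The total variation distance between the laws of the frequency spectrum of $n$ observations from $P_n$ and from $p_s$ tends to $0$.
\end{itemize}
\end{theorem}

\begin{proof}
Put
\[
m'=n+n^{2/3},\qquad K=(m'/\zeta(s))^\alpha,\qquad b=\log n,\qquad\ell'=\log K+\sqrt b .
\]
A sample of Poisson size with mean $m'$ has at least $n$ elements with probability $1-o(1)$. The spectrum of $n$ observations can then be generated from its spectrum by random deletion. So it suffices to prove (c) for the Poisson sample. Under $p_s$ its counts are independent with means $\lambda_k^0=(K/k)^s$.

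\emph{Step 1: matching Poisson mixtures.}
Let $\vartheta_0$ be the image of $K\ell'^{\alpha}\mu_\alpha$ under $x\mapsto x^2/\ell'$, so that $\vartheta_0(\lambda,\infty)=K\lambda^{-\alpha}$. Let $\vartheta$ be the image of $K\ell'^\alpha\mu$, together with an atom of weight $aK\ell'^{\alpha-1}n^4$ at $n^{-4}$. Since $|1-J_0(2\sqrt z)-z|\le z^2/4$,
\[
\Delta(\xi):=\int\big(1-J_0(2\sqrt{\lambda\xi})\big)\dd(\vartheta-\vartheta_0)(\lambda)
=K\ell'^\alpha(\psi_\nu-\psi_{\nu_\alpha})(\xi/\ell')+O(n^{-3}\xi^2).
\]
The functions $\psi_\nu$ and $\psi_{\nu_\alpha}$ agree on $[0,1]$ and grow at most linearly. Hence $|\Delta(\xi)|\le CK\xi\one\{\xi>\ell'\}+Cn^{-3}\xi^2$. By \eqref{eq:gen} and the Cauchy--Schwarz inequality, for $j\ge1$ and $0<\theta\le3$,
\begin{equation}\label{eq:mix}
\Big|\int\pi_j(\theta\lambda)\dd(\vartheta-\vartheta_0)\Big|=|\langle\Delta(\theta\,\cdot),L_j\rangle|\le CKb\,e^{-\ell'/(2\theta)}+Cn^{-3}.
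\end{equation}

\emph{Step 2: localization and rounding.}
Let $\chi(\lambda)=e^{-\lambda/b}\one\{\lambda\le b^3\}$, and define
\[
\vartheta_1=\chi\vartheta+(1-\chi)\vartheta_0,\qquad\lambda_k=\inf\{\lambda\ge0:\vartheta_1(\lambda,\infty)\le k\}.
\]
On $I=\{k:\lambda_k^0>b^3\}$ we have $\lambda_k=\lambda_k^0$. Off $I$ both numbers are at most $b^3$. The number of $\lambda_k$ exceeding $\lambda$ is within $1$ of $\vartheta_1(\lambda,\infty)$, and likewise for $\lambda_k^0$ and $\vartheta_0$. So for smooth $f$ with $f(0)=0$,
\begin{equation}\label{eq:round}
\Big|\sum_k\big(f(\lambda_k)-f(\lambda_k^0)\big)-\int f\chi\dd(\vartheta-\vartheta_0)\Big|\le2\int_0^{b^3}|f'| .
\end{equation}
We apply this to $f=\pi_j$, $f=\pi_i\pi_j$ and $f(\lambda)=\lambda$, where $i,j\ge1$. The first two have total variation at most $2$. In all three cases, dropping the indicator from $\chi$ changes the integral by $o(1)$, because $(\vartheta+\vartheta_0)(1,\infty)\le CK$ by \eqref{eq:count}. Further,
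\begin{align*}
\pi_j(\lambda)e^{-\lambda/b}&=\theta^{-j}\pi_j(\theta\lambda),&\theta&=1+1/b,\\
\pi_i(\lambda)\pi_j(\lambda)e^{-\lambda/b}&=\tbinom{i+j}{i}\theta^{-i-j}\pi_{i+j}(\theta\lambda),&\theta&=2+1/b,\\
\lambda e^{-\lambda/b}&=b\,\pi_1(\theta\lambda),&\theta&=1/b,
\end{align*}
and the first two coefficients are at most $1$. Thus \eqref{eq:mix} gives, uniformly in $i,j\ge1$,
\begin{equation}\label{eq:moments}
\begin{aligned}
\sum_k\big(\pi_j(\lambda_k)-\pi_j(\lambda_k^0)\big)&=O\big(b\sqrt Ke^{-\sqrt b/2}\big),\\
\sum_k\big((\pi_i\pi_j)(\lambda_k)-(\pi_i\pi_j)(\lambda_k^0)\big)&=O(bK^{3/4}),
\end{aligned}
\end{equation}
as well as $\sum_k\lambda_k=m'+O(b^3)$.

Define $P_n\{k\}=\lambda_k/m'$ for $k\ne2$, and give the remaining mass to $k=2$. This changes $\lambda_2$, which is of order $n$, by $O(b^3)$. The order of the masses is preserved for large $n$. The law of the second count changes by $o(1)$ in total variation, so we may ignore the correction.

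The rescaled points are $(1+o(1))\sqrt{\ell'\lambda_k}$, and $V\sim K\ell'^\alpha$. Also $\chi(x^2/\ell')\to1$ locally uniformly in $x$, and $\vartheta_1\le\vartheta+\vartheta_0$ gives tightness. Rounding changes the rescaled counting function by at most $1/V$. This proves (a). The number of atoms is at most $\vartheta_1(0,\infty)\le\vartheta(0,\infty)+O(K)$, which proves (b).

\emph{Step 3: comparison of the spectra.}
Let $h=\lceil4b^3\rceil$ and $Y=(N_k\one\{N_k>h\})_{k\in I}$. The law of $Y$ is the same in both models. By the first bound in \eqref{eq:good}, with $m'$ for $m$, no count outside $I$ exceeds $h$, with probability $1-o(1)$. The spectrum is then a function of $Y$ and $M=(M_1,\ldots,M_h)$. So it suffices to compare the conditional laws of $M$ given $Y$.

Given $Y$, the vector $M$ is a sum of independent vectors with values in $\{0,e_1,\ldots,e_h\}$, where the $e_j$ are the unit vectors. The summands with $k\in I$ have the same conditional laws in both models. By \eqref{eq:moments}, the conditional means differ by $O(b\sqrt Ke^{-\sqrt b/2})$ in each coordinate, and the conditional covariance matrices differ by $O(bK^{3/4})$ in each entry.

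We next bound the covariance matrix under $p_s$ from below. For $1\le j\le h$ there are at least $cKh^{-2}$ indices with $\lambda_k^0\in(j-\frac12,j]$. Each satisfies $\pi_{j-1}(\lambda_k^0)\ge\pi_j(\lambda_k^0)\ge ch^{-1/2}$. Call an index free if $k\notin I$ or $Y_k=0$. By Chebyshev's inequality, with probability $1-o(1)$, each of these $h$ groups contains at least $cKh^{-5/2}$ free indices. For a free index, conditioning does not decrease the probabilities of the values $j-1$ and $j$. So for $u\in\R^h$ and $u_0=0$,
\[
\operatorname{Var}(u^\top M\mid Y)\ge cKh^{-7/2}\sum_{j=1}^h(u_j-u_{j-1})^2\ge cKh^{-11/2}|u|^2 .
\]
For large $n$, the smallest eigenvalue is therefore at least $\sigma^2:=Kh^{-6}$ in both models.

We now use Theorem 1 of Daskalakis et al.\ (2016). It concerns a sum of independent vectors in $\{0,e_1,\ldots,e_h\}$ whose covariance matrix has smallest eigenvalue at least $\sigma^2$. Such a sum is within $Ch^{7/2}\sigma^{-1/10}$ in total variation of the Gaussian vector with the same mean and covariance, rounded to the nearest lattice point. The bound does not depend on the number of summands, so it extends to our series by truncation. It tends to $0$ here. By Pinsker's inequality, the two Gaussian laws are at total variation distance at most
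\[
C\big(\sqrt h\,b\sqrt Ke^{-\sqrt b/2}/\sigma+h\,bK^{3/4}/\sigma^2\big)\longrightarrow0 .
\]
This proves (c).
\end{proof}

\subsection{Optimality of the testing procedure}

\begin{remark}\label{rem:sym}
If $\Alt_n$ is invariant under permutations of the labels and contains the laws $P_n$ of Theorem \ref{thm:hide} for large $n$, then $\Alt_n$ is undetectable. To see this, fix $n$ and relabel both $P_n$ and $p_s$ by a uniform random permutation of $\{1,\ldots,L\}$. Given the spectrum, and given that all observations are at most $L$, the sample is uniform on the sequences in $\{1,\ldots,L\}^n$ with that spectrum. As $L\to\infty$, the distance between the two mixtures therefore tends to the distance in (c). One minus this distance is a lower bound for the risk of every test.
\end{remark}

\begin{theorem}\label{thm:opt}
Let $\bullet=\He$, or let $\bullet\in\{\KS,\TV\}$ and $S\subset(1,2)$. For a continuous function $t:S\to(0,\infty)$ put
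\[
\Alt_n=\{P:\ s_P\in S,\ d_\bullet(P,\ZZ)\ge t(s_P)\,r_n(s_P)\}.
\]
If $t>\kappa_\bullet$ on $S$, then $\varphi_n$ detects $\Alt_n$. If $t(s)<\kappa_\bullet(s)$ for some $s\in S$, then $\Alt_n$ is undetectable. Moreover, $0<\kappa_\bullet<\infty$ on $S$.
\end{theorem}

\begin{proof}
Suppose that $\varphi_n$ does not detect $\Alt_n$. Its level tends to $0$. So along a subsequence there are $P_n\in\Alt_n$ that are accepted with probability bounded away from $0$ and satisfy $s_{P_n}\to s\in S$. The exponents $s_n$ of Lemma \ref{lem:null} satisfy $r_n(s_n)\sim r_n(s_{P_n})$. Theorem \ref{thm:limit} now gives $t(s)\le D_\bullet(\nu)\le\kappa_\bullet(s)$. This proves the first claim.

For the second, choose $\nu\in\MM_\alpha$ with $D_\bullet(\nu)>t(s)$, and take $P_n$ from Theorem \ref{thm:hide}. The probability that $\varphi_n$ accepts is the expectation of a function of the spectrum, so it tends to $1$ under $P_n$. Thus \eqref{eq:comp} holds with $s_n=s+O(n^{-1/2}\log n)$. Rescaling at $s_n$ instead of $s$ changes $\ell$ and $V$ by factors tending to $1$. Theorem \ref{thm:limit} gives $d_\bullet(P_n,\ZZ)/r_n(s)\to D_\bullet(\nu)$. Hence $P_n\in\Alt_n$ for large $n$, and Remark \ref{rem:sym} applies.

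By Lemma \ref{lem:count} with $\varepsilon=0$, all $\nu\in\MM_\alpha$ satisfy $|q_\nu-q_\alpha|\le C$ and $a+\int_1^\infty q_\nu^2\le C$. Hence $\kappa_\He<\infty$. Also $(q_\alpha^2-q_\nu^2)_+\le\min(q_\alpha^2,Cq_\alpha)$, which is integrable for $s<2$, so $\kappa_\TV<\infty$. Since $d_\KS\le d_\TV$, the preceding paragraph gives $\kappa_\KS\le\kappa_\TV$. Finally $D_\KS(\nu)\ge a$ and $D_\He(\nu)\ge a$, and \eqref{eq:radau} below gives a member of $\MM_\alpha$ with $a>0$.
\end{proof}

\section{Explicit detection boundaries}\label{sec:exp}

For $\gamma>-1$ let $j_\gamma(x)=\Gamma(1+\gamma)(2/x)^\gamma J_\gamma(x)$. This is an even entire function of type $1$ with $j_\gamma(0)=1$ and $j_\gamma(x)=O(x^{-\gamma-1/2})$ as $x\to\infty$. Denote its positive zeros by $z_{\gamma,k}$. We use two known formulas. The first is a Weber--Schafheitlin integral (Watson, 1944, Chapter 13):
\begin{equation}\label{eq:WS}
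\int_0^\infty j_\gamma(x)^2x^{2\gamma-1}\dd x=\frac{4^\gamma\Gamma(1+\gamma)^2}{2\gamma},\qquad\gamma>0 .
\end{equation}
The second is the quadrature formula of Frappier and Olivier (1993) and Grozev and Rahman (1995). Let $\gamma>-1$, and let $f$ be even and entire of type at most $2$, with $f(x)=O(|x|^{-\delta})$ on $\R$ for some $\delta>2\gamma+2$. Then, with absolute convergence,
\begin{equation}\label{eq:quad}
\int_0^\infty f(x)x^{2\gamma+1}\dd x=\sum_{k\ge1}\frac{2z_{\gamma,k}^{2\gamma}}{J_\gamma'(z_{\gamma,k})^2}\,f(z_{\gamma,k}).
\end{equation}

With $\gamma=-\alpha$, formula \eqref{eq:quad} provides the \emph{Gauss tail}, a member of $\MM_\alpha$ carried by the zeros of $j_{-\alpha}$. Next, as in Gorbachev et al.\ (2019, Remark 2.1), apply \eqref{eq:quad} with $\gamma=\beta$ to $f=(F-F(0)j_\beta^2)/x^2$, where $F\in\BB_\alpha$. With positive weights $c_k$ that do not depend on $F$, this gives
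\begin{equation}\label{eq:radau}
\int F\dd\nu_\alpha=\Lambda F(0)+\sum_{k\ge1}c_kF(z_{\beta,k}),\qquad
\Lambda:=\int j_\beta^2\dd\nu_\alpha=\frac\alpha\beta\,4^\beta\,\Gamma(1+\beta)^2 .
\end{equation}
This defines the \emph{Radau tail}, a member of $\MM_\alpha$ with $a=\Lambda$.

\subsection{Finite vocabularies}

\begin{theorem}\label{thm:voc}
Let $\Alt_n$ be the set of laws $P$ with $s_P\in S$ and at most $cW_n(s_P)$ atoms, where $W_n$ is given by \eqref{eq:W}. If $c<1$, then $\varphi_n$ detects $\Alt_n$. If $c>1$, then $\Alt_n$ is undetectable.
\end{theorem}

\begin{proof}
The function $(1-j_{-\alpha}^2)/x^2$ is $O(x^{-2}+x^{-2\beta-1})$ and belongs to $\BB_\alpha$. So every $\nu\in\MM_\alpha$ with $a=0$ satisfies
\begin{equation}\label{eq:vstar}
\mu(0,\infty)\ge\int(1-j_{-\alpha}^2)\dd\mu=\int(1-j_{-\alpha}^2)\dd\mu_\alpha=:v_*,
\end{equation}
with equality for the Gauss tail. The integral $\int_0^\infty(j_\gamma^2-\one_{[0,1]})x^{2\gamma-1}\dd x$ is holomorphic for $\operatorname{Re}\gamma>-1$. By \eqref{eq:WS} and analytic continuation it equals $(4^\gamma\Gamma(1+\gamma)^2-1)/(2\gamma)$. Taking $\gamma=-\alpha$ gives $v_*=4^{-\alpha}\Gamma(\beta)^2$. Hence $W_n(s)=v_*V_n(s)$.

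For $c>1$, apply Theorem \ref{thm:hide} to the Gauss tail and use Remark \ref{rem:sym}. Now let $c<1$, and suppose that $\varphi_n$ does not detect $\Alt_n$. As in the proof of Theorem \ref{thm:opt}, we find $P_n\in\Alt_n$ whose rescaled tails converge along a subsequence to some $\nu\in\MM_\alpha$. They satisfy $\mu_n(0,\infty)\le cv_*+o(1)$, and hence $\nu_n[0,y)\le Cy^2$. Therefore $a=0$ and $\mu(0,\infty)\le cv_*$, which contradicts \eqref{eq:vstar}.
\end{proof}

\subsection{The Kolmogorov distance for $s<2$}

\begin{lemma}\label{lem:rearr}
Let $0<\beta<1/2$, and let $e\ge0$ satisfy $\int_0^\infty e\dd x\le\pi/2$ and $e\le3/4$ on $[0,2\pi/3]$. Then $\int e\dd\nu_\alpha\le\Lambda$.
\end{lemma}

\begin{proof}
The density $g$ of $\nu_\alpha$ is decreasing. With $x_0=2\pi/3$,
\[
\int_0^\infty eg\le\frac34\int_0^{x_0}\big(g-g(x_0)\big)+\frac\pi2g(x_0)=\frac34\int_0^{x_0}g=\frac\alpha\beta\cdot\frac34\,x_0^{2\beta}.
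\]
It remains to show that $f(\beta)=\beta\log4+2\log\Gamma(1+\beta)-\log(3/4)-2\beta\log x_0$ is nonnegative on $[0,1/2]$. This function is convex and $f(1/2)=0$. Since $\Gamma'(3/2)/\Gamma(3/2)=0.0364\ldots$ and $\log(\pi/3)=0.0461\ldots$, we have
\[
f'(1/2)=2\big(\Gamma'(3/2)/\Gamma(3/2)-\log(\pi/3)\big)<0 .
\]
The claim follows.
\end{proof}

\begin{theorem}\label{thm:KS}
Let $S\subset(1,2)$ and $\Alt_n=\{P:s_P\in S,\ d_\KS(P,\ZZ)\ge c\rho_n(s_P)\}$, where $\rho_n$ is given by \eqref{eq:rho}. If $c>1$, then $\varphi_n$ detects $\Alt_n$. If $0<c<1$, then $\Alt_n$ is undetectable.
\end{theorem}

\begin{proof}
We have $\rho_n(s)=\Lambda r_n(s)$. By Theorem \ref{thm:opt} it suffices to show that $\kappa_\KS(s)=\Lambda$. The Radau tail gives $\kappa_\KS(s)\ge\Lambda$.

For the reverse inequality let $\nu\in\MM_\alpha$ and $h_y(x)=\min(1,y^2/x^2)$. Since $\int h_y\dd\nu=a+\int_0^\infty\min(q_\nu^2,y^2)$,
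\[
a+\int_v^\infty q_\nu^2=\sup_{y>0}\Big(\int h_y\dd\nu-y^2v\Big),\qquad\text{so}\qquad D_\KS(\nu)\le\sup_{y>0}\Big|\int h_y\dd(\nu-\nu_\alpha)\Big| .
\]
It is therefore enough to find, for each $y$, a majorant and a minorant $F\in\BB_\alpha$ of $h_y$ whose errors $e=|F-h_y|$ satisfy $\int e\dd\nu_\alpha\le\Lambda$. Note that $\int h_y\dd\nu_\alpha=y^{2\beta}/\beta$.

For large $y$ we use the construction of Beurling and Selberg (see Vaaler, 1985). Beurling's function, scaled to have type $2$, is
\[
B(u)=\sin^2u\,\Big(\sum_{k\ge0}\frac1{(u-\pi k)^2}-\sum_{k\ge1}\frac1{(u+\pi k)^2}+\frac2{\pi u}\Big).
\]
The function $\Theta=(B-\operatorname{sgn})/2$ is nonnegative and has integral $\pi/2$ over $\R$. For $u>0$, the expansion $\sin^{-2}u=\sum_{k\in\mathbb Z}(u-\pi k)^{-2}$ gives
\[
\Theta(u)=\sin^2u\,\Big(\frac1{\pi u}-\sum_{k\ge1}\frac1{(u+\pi k)^2}\Big),\qquad\Theta(u)+\Theta(-u)=\frac{\sin^2u}{u^2}.
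\]
Comparing the sum with an integral, we get
\begin{equation}\label{eq:theta}
\Theta(u)\le\frac{\sin^2u}{u(u+\pi)}<\frac14,\qquad\Theta(-u)\le\min(1,u^{-2}),\qquad u>0 .
\end{equation}
Now $h_y$ is the average of $\one_{[-r,r]}$ with respect to the probability density $2y^2r^{-3}$ on $r>y$. Take the same averages of
\[
\tfrac12\big(B(r-x)+B(r+x)\big)\qquad\text{and}\qquad-\tfrac12\big(B(x-r)+B(-x-r)\big).
\]
They are a majorant $F_+$ and a minorant $F_-$ of $h_y$. Both are even, entire of type at most $2$ and $O(x^{-2})$, so they lie in $\BB_\alpha$. Their errors $e_+$ and $e_-$ are the averages of $\Theta(r-x)+\Theta(r+x)$ and of $\Theta(x-r)+\Theta(-x-r)$, and $\int_0^\infty e_\pm\dd x=\pi/2$.

\emph{Majorant for $y\le\sqrt2$.}
By Poisson's integral, $j_\beta$ is the characteristic function of a symmetric law with variance $1/(2+2\beta)$. Hence $0\le1-j_\beta^2\le\min(1,x^2/2)$. The function $F=j_\beta^2+y^2(1-j_\beta^2)/x^2$ lies in $\BB_\alpha$. It is a convex combination of $1$ and $y^2/x^2$, so $F\ge h_y$. Since $F\le j_\beta^2+\frac12y^2h_{\sqrt2}$,
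\[
\int e\dd\nu_\alpha\le\Lambda+\big(2^{\beta-1}y^2-y^{2\beta}\big)/\beta\le\Lambda .
\]

\emph{Majorant for $y\ge\sqrt2$.}
Take $F_+$, and let $0\le x\le2\pi/3$. If $x\le y$, then $e_+(x)\le1/2$ by \eqref{eq:theta}. If $x>y$, then $r+x\ge2\sqrt2$, so $\Theta(r+x)<1/16$. The event $r<x$ has probability $1-y^2/x^2<0.55$. Hence $e_+(x)\le\frac1{16}+\frac14+\frac34\cdot0.55<\frac34$, and Lemma \ref{lem:rearr} applies.

\emph{Minorant for $y\le\pi/6$.}
Take $F=0$. We have $(1-\beta)4^\beta\ge1$ on $[0,1/2]$, since the logarithm of the left-hand side is concave and vanishes at both ends. By log-convexity, $\Gamma(1+\beta)\ge\exp(\beta\Gamma'(1))\ge0.56^\beta$. As $\pi/6<0.56$, we get $y^{2\beta}/\beta\le\Lambda$.

\emph{Minorant for $\pi/6\le y\le1$.}
Take $F=y^2\sin^2(x)/x^2$. Then $\int_0^\infty e\dd x=2y-\pi y^2/2\le2/\pi$, and $e\le\max(\cos^2y,4/\pi^2)\le3/4$. Lemma \ref{lem:rearr} applies.

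\emph{Minorant for $1\le y\le3.3$.}
Take $F=y^2\sin^2(x/y)/x^2$. Then $\int_0^\infty e\dd x=(2-\pi/2)y<\pi/2$, and $e\le\max(\cos^21,4/\pi^2)<3/4$. Lemma \ref{lem:rearr} applies.

\emph{Minorant for $y\ge3.3$.}
Take $F_-$. For $0\le x\le2\pi/3<2.1$, \eqref{eq:theta} gives
\[
e_-(x)\le(y-x)^{-2}+(y+x)^{-2}\le1.2^{-2}+5.4^{-2}<3/4 .
\]
Lemma \ref{lem:rearr} applies once more. This covers all $y>0$.
\end{proof}

\begin{remark}
The least favourable alternative has a simple form. Its frequent words have exactly the Zeta probabilities, apart from a negligible correction. The probabilities of its rare words cluster at the values $sz_{\beta,k}^2/(n\log n)$. A total mass of about $\rho_n(s)$ is spread over words too rare ever to repeat.
\end{remark}

\subsection{The Kolmogorov distance for $s\ge2$}

\begin{theorem}\label{thm:param}
Let $S\subset[2,\infty)$ and $\Alt_n=\{P:s_P\in S,\ d_\KS(P,\ZZ)\ge\varepsilon_n\}$. If $\sqrt n\varepsilon_n\to\infty$, some sequence of tests detects $\Alt_n$. If $\sqrt n\varepsilon_n\to0$, then $\Alt_n$ is undetectable.
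\end{theorem}

\begin{proof}
Let $\sqrt n\varepsilon_n\to0$. Fix $s\in S$, and obtain $P_n$ from $p_s$ by moving mass $C_1\varepsilon_n$ from rank $3$ to rank $2$. If $d_\KS(P_n,s')<\varepsilon_n$, the term $k=1$ forces $|s'-s|\le C\varepsilon_n$. For large $C_1$ the term $k=2$ then gives a contradiction. So $P_n\in\Alt_n$. Its $\chi^2$-divergence from $p_s$ is $o(1/n)$, which proves the second claim.

Let $\sqrt n\varepsilon_n\to\infty$. Define $\widehat s$ by $\zeta(\widehat s)=m/N_{(1)}$, whenever this is possible, and put
\[
U_n=\max_{k\le n^{1/\widehat s}/\log^2n}\Big|\sum_{j\le k}\big(N_{(j)}/m-p_{\widehat s}(j)\big)\Big| .
\]
Reject if $\varphi_n$ rejects, or if $2-1/\log n\le\widehat s\le1+\max S$ and $U_n>\varepsilon_n/2$. On the event \eqref{eq:good}, for large $n$, the estimate $\widehat s$ lies in this window if $s_P\in S$, and it does not if $s_P\notin[2-2/\log n,\,2+\max S]$. By Lemma \ref{lem:null} it is thus enough to prove
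\begin{equation}\label{eq:U}
U_n=d_\KS(P_n,s_{P_n})+O_\PP(n^{-1/2})
\end{equation}
for sequences $P_n$ that satisfy \eqref{eq:comp} and have $s_{P_n}$ in the latter interval. These include the null sequences with such exponents.

Label the words by their true ranks, and put $k_n=n^{1/s_n}/\log^2n$. Let $k\le2k_n$ and $y=\sqrt{mp_{s_n}(k)}$, so that $y/\log n\to\infty$ uniformly. The labels of the $k$ largest counts arise from $\{1,\ldots,k\}$ by exchanging disjoint pairs $i\le k<i'$ with $N_{i'}\ge N_i$. By \eqref{eq:comp} and \eqref{eq:good}, both $\sqrt{mp_{s_n}(i)}$ and $\sqrt{mp_{s_n}(i')}$ are then within $6\log n$ of $y$. So $i'-i\le Ck(\log n)/y$, and this also bounds the number of pairs. Each pair has $N_{i'}-N_i\le Cy\log n$. Hence
\[
0\le\sum_{j\le k}(N_{(j)}-N_j)\le Ck\log^2n=O(\sqrt n).
\]
By Kolmogorov's inequality, $\max_k|\sum_{j\le k}(N_j-mp(j))|=O_\PP(\sqrt n)$. The case $k=1$ gives $\widehat s-s_{P_n}=O_\PP(n^{-1/2})$. Therefore $\sum_j|p_{\widehat s}(j)-p_{s_{P_n}}(j)|=O_\PP(n^{-1/2})$, and the range of $k$ in $U_n$ ends in $[k_n/2,2k_n]$ with probability $1-o(1)$.

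It remains to see that the ranks $k\ge k_n/2$ contribute $o(n^{-1/2})$ to $d_\KS(P_n,s_{P_n})$. For them $k/V\ge(\log n)^{-3}$. Lemma \ref{lem:count} gives $\int_1^\infty q_n^2\le C$. With \eqref{eq:three}, \eqref{eq:dom} and $s_n\ge2-3/\log n$, we get
\[
\Big|\sum_{j>k}\big(p(j)-p_{s_n}(j)\big)\Big|\le Cr_n(s_n)\Big(1+\int_{(\log n)^{-3}}^1v^{-s_n/2}\dd v\Big)=O\Big(\frac{\log\log n}{\sqrt{n\log n}}\Big).
\]
Replacing $s_n$ by $s_{P_n}$ changes these sums by $O(|s_n-s_{P_n}|k_n^{-1/2})=o(n^{-1/2})$. This proves \eqref{eq:U}.
\end{proof}

\section{Comments and Outlook}\label{sec:out}

We have determined the Kolmogorov separation rate for Zipf's law with unobserved ranks for every exponent, with the exact constant whenever the rate is slower than $n^{-1/2}$. Theorems \ref{thm:limit} and \ref{thm:hide} say more: the limiting tails that a sample cannot tell from a Zeta tail are exactly the positive quadrature rules in $\MM_\alpha$. Other questions about the tail thereby become extremal problems over this set. The answer for the vocabulary size can be put in observable terms. A Zeta sample contains $R\sim\Gamma(\beta)(n/\zeta(s))^\alpha$ distinct words, and $W_n(s)\sim\Gamma(\beta)R(\frac14\log R)^\alpha$. So even a text that follows Zipf's law perfectly is evidence for only that many words.

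Several questions remain. We have not evaluated $\kappa_\TV$ or $\kappa_\He$ in closed form; the Radau tail is a natural candidate for the maximizer. The total variation distance for $s\ge2$ and the risk at the boundary itself are not treated. All results are asymptotic, the error terms may decay slowly, and we report no simulations. The critical values in \eqref{eq:test} were chosen for the proofs. In practice one would calibrate them by a parametric bootstrap, as Ebner and Hlubinka (2025) do for their statistic, and its validity here has yet to be shown. Finally, the truncated Zipf family with $s\le1$ needs a different limit problem, since $x^{1-2\alpha}$ is not integrable at $0$ for $\alpha\ge1$.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Balakrishnan, S. and Wasserman, L. (2019). Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. \emph{Ann. Statist.}, 47:1893--1927.

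Bhati, D., Ebner, B. and Khandelwal, S. (2026). A Stein characterization-type omnibus tests for the discrete Pareto distribution. arXiv:2605.05744.

Chakrabarty, A., Chebunin, M., Kovalevskii, A., Pupyshev, I., Zakrevskaya, N. and Zhou, Q. (2019). A statistical test for correspondence of texts to the Zipf--Mandelbrot law. arXiv:1912.11600.

Chebunin, M. and Kovalevskii, A. (2017). A statistical test for the Zipf's law by deviations from the Heaps' law. arXiv:1711.01083.

Corral, \'A., Serra, I. and Ferrer-i-Cancho, R. (2020). The distinct flavors of Zipf's law in the rank-size and in the size-distribution representations, and its maximum-likelihood fitting. arXiv:1908.01398.

Daskalakis, C., De, A., Kamath, G. and Tzamos, C. (2016). A size-free CLT for Poisson multinomials and its applications. \emph{Proc. STOC 2016}. arXiv:1511.03641.

Dyer, J. S. and Owen, A. B. (2012). Correct ordering in the Zipf--Poisson ensemble. \emph{J. Amer. Statist. Assoc.}, 107. arXiv:1101.2481.

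Ebner, B. and Hlubinka, D. (2025). A goodness-of-fit test for the Zeta distribution with unknown parameter. arXiv:2512.24128.

Efron, B. and Thisted, R. (1976). Estimating the number of unseen species: how many words did Shakespeare know? \emph{Biometrika}, 63:435--447.

Frappier, C. and Olivier, P. (1993). A quadrature formula involving zeros of Bessel functions. \emph{Math. Comp.}, 60:303--316.

Gorbachev, D. V., Ivanov, V. I. and Tikhonov, S. Yu. (2019). Uncertainty principles for eventually constant sign bandlimited functions. arXiv:1904.11328.

Grozev, G. R. and Rahman, Q. I. (1995). A quadrature formula with zeros of Bessel functions as nodes. \emph{Math. Comp.}, 64:715--725.

Han, Y., Jiao, J. and Weissman, T. (2018). Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. \emph{Proc. COLT 2018}.

Harris, B. (1959). Determining bounds on integrals with applications to cataloging problems. \emph{Ann. Math. Statist.}, 30:521--548.

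Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.}, 17:373--401.

Meintanis, S. G. (2009). A unified approach of testing for discrete and continuous Pareto laws. \emph{Statist. Papers}, 50:569--580.

Orlitsky, A., Suresh, A. T. and Wu, Y. (2016). Optimal prediction of the number of unseen species. \emph{Proc. Natl. Acad. Sci. USA}, 113:13283--13288.

Pilgrim, C. and Hills, T. T. (2021). Bias in Zipf's law estimators. \emph{Sci. Rep.}, 11. arXiv:2008.00903.

Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th edition. American Mathematical Society.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. \emph{Bull. Amer. Math. Soc.}, 12:183--216.

Valiant, G. and Valiant, P. (2011). Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{Proc. STOC 2011}.

Valiant, G. and Valiant, P. (2016). Instance optimal learning of discrete distributions. \emph{Proc. STOC 2016}. arXiv:1504.05321.

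Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. \emph{SIAM J. Comput.}, 46:429--455.

Watson, G. N. (1944). \emph{A Treatise on the Theory of Bessel Functions}, 2nd edition. Cambridge University Press.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.}, 47:857--883.

\endgroup
\end{document}
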